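# Landscape Design for One-hidden-layer Neural Networks under Uncertain Input Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

When the input density is known, its score functions yield a loss for one-hidden-layer networks with no spurious local minima. In practice the density is only estimated. We ask whether some loss keeps a good landscape for all densities close to the estimate. We consider losses that are affine in the label and analytic in the input, with any parametrization.

If the score functions are known up to an arbitrarily small uniform error, then $k$ neurons in dimension $d$ with a non-polynomial activation force $(2d/k)^{\Omega(k)}$ parameters. This order is attained for rational activations, whereas $O(kd)$ parameters suffice for exactly Gaussian inputs. If the density is known up to an arbitrarily small $\chi^2$ error, no finite number of parameters suffices, already for five ReLU or sigmoid neurons.

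Finally, we determine when a single loss, with minimizers that do not depend on the density, serves all densities. This happens exactly when the activation $g(t)$ is the only real solution $s$ of a polynomial equation $P(t,s)=0$.

## 1 Introduction

One way to make a non-convex learning problem tractable is to change its loss function. This idea is usually studied for data generated by a network,

$$y=F(x)+\eta,\qquad F(x)=\sum_{i=1}^k w_i\,g(\langle a_i,x\rangle). \tag{1}$$

Here $x\in\mathbb R^d$ has density $f$, the activation $g$ is continuous, and $\eta$ is independent zero-mean noise. We call $F$ a *teacher* if all $w_i\ne0$ and the rows $a_i$ are linearly independent, so that $k\le d$.

Ge et al. (2017) designed a loss for Gaussian inputs whose second-order stationary points all recover the rows. Gao et al. (2018) extended it to general smooth densities through the score functions $\mathcal S_m=\nabla^{(m)}f/f$. Since $f$ is unknown, they estimate $\mathcal S_4$ by local likelihood and plug the estimate into the loss. Their landscape theorem concerns the exact score.

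Any estimate leaves a neighbourhood of densities undecided, and the loss ought to work for all of them. How accurately, then, must a loss know the input density? We study this question for a large class of losses. In particular, the loss may carry extra parameters that adapt to the density during training.

Our contributions are the following.

- **Estimated scores.** Fix any order $m$ and any accuracy $\delta>0$. A loss that works whenever $\mathcal S_1,\dots,\mathcal S_m$ are within $\delta$ of their nominal values needs $(2d/k)^{\Omega(k)}$ parameters, unless $g$ is a polynomial (Theorem 1). For $k=d$ the bound is $2^{d-o(d)}$.

- **Estimated densities.** For the standard activations and $k\ge5$, no loss of any size works on a $\chi^2$ ball of any radius, even around the Gaussian (Theorem 2).

- **No knowledge of the density.** We classify the activations for which one loss, with fixed minimizers, works for all densities (Theorem 3). Rational functions and the cube root qualify. ReLU, sigmoid and $\sqrt{1+t^2}$ do not, even for two orthogonal neurons.

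**Related work.** The closest result is due to Venturi et al. (2018). They show that wide one-hidden-layer students with polynomial activation have no spurious valleys under any distribution. For a broad class of other activations, they construct a joint law of $(x,y)$ for which the square loss has one. Ding et al. (2019) construct labels that give deep networks spurious local minima. These negative results fix the loss and the type of student. We leave both free and keep the teacher's width fixed. In Theorems 1 and 2, the input law is also arbitrarily close to a prescribed one.

For exactly Gaussian inputs, the square loss can have spurious minima (Safran and Shamir, 2018), although it has none for two ReLU neurons (Li et al., 2026). A single monotone neuron has a convex matching loss under every distribution (Auer et al., 1996).

Hardness results (Shamir, 2018; Diakonikolas et al., 2020) do not answer our question, since hard problems can have benign landscapes (Furman et al., 2026). We do borrow from Diakonikolas et al. the use of alternating weights to cancel low-order moments. Counting second-order Taylor coefficients goes back to Kuiper's bound for tight immersions (Kuiper, 1970). Minsky and Papert (1969) observed that polynomials cannot reproduce the sign pattern of a corner. Our positive result uses the threshold decomposition of the square loss (Ehm et al., 2016), and extends the quasi-convexity familiar from fitting rational functions (see Hardt et al., 2018).

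**Notations.** We write $x=(x_1,x')$ and $t_+=\max(t,0)$. Expectations and variances are taken under $f$. A function has *polynomial growth* if it is bounded in absolute value by $C(1+|x|)^C$.

## 2 Design of Landscape with an Estimated Density

### 2.1 Losses and benign landscapes

A *design* with $p$ parameters consists of a set $\Theta\subseteq\mathbb R^p$, an arbitrary assignment $\theta\mapsto\hat y_\theta$ of predictors, and a loss

$$\ell(\theta;x,y)=\ell_0(\theta,x)-y\,u(\theta,x). \tag{2}$$

Terms independent of $\theta$ are dropped. The form (2) includes the square loss and the losses of Ge et al. and Gao et al., and makes the landscape independent of the law of $\eta$. The risk is

$$R_{f,F}(\theta)=\int\big(\ell_0(\theta,x)-F(x)u(\theta,x)\big)f(x)\,dx.$$

A point $\theta$ is *second-order stationary* if $R(\theta')\ge R(\theta)-o(|\theta'-\theta|^2)$ as $\theta'\to\theta$ in $\Theta$. At an interior point of a $C^2$ risk, this means zero gradient and positive semidefinite Hessian.

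A design is *benign* on a class $\mathcal D$ of densities if, for every $f\in\mathcal D$ and every teacher $F$, the risk has a second-order stationary point, and every such point satisfies $\hat y_\theta=F$ almost surely. These points may depend on $f$.

**Assumption 1.**

(a) The nominal density $f_0$ is a positive Schwartz function.

(b) $|g(t)|\le C(1+|t|)^\gamma$ for an integer $\gamma\ge0$.

(c) At each $\theta_0\in\Theta$, both $\ell_0$ and $u$ have expansions

$$\sum_{|\alpha|\le2}c_\alpha(x)(\theta-\theta_0)^\alpha+O\big((1+|x|)^C|\theta-\theta_0|^3\big), \tag{3}$$

with measurable coefficients of polynomial growth.

(d) The coefficients of $u$ are real-analytic, and all their derivatives have polynomial growth.

**Example 1 (Standard losses).** Conditions (c) and (d) hold for the loss of Gao et al., with the score of a Gaussian mixture and a polynomial norm penalty. They also hold for the square loss of any feed-forward student with sigmoid, tanh, softplus or GELU units and a smooth regularizer.

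**Example 2 (Exact knowledge).** Let $f_0$ be a finite Gaussian mixture and let $g$ satisfy (b). Then a convex design satisfying (c) and (d), with $p=2k(d+1)+1$, is benign on $\{f_0\}$. See Appendix A.6. The lower bounds below are therefore caused by the uncertainty in the density.

### 2.2 Theoretical results

We use two neighbourhoods of $f_0$, both consisting of smooth positive densities with $f/f_0$ bounded:

$$\mathcal D_m(\delta)=\Big\{f:\ \sup_x\Big|\frac f{f_0}-1\Big|\le\delta,\ \ \sup_x\|\mathcal S_j^f-\mathcal S_j^{f_0}\|\le\delta\ \text{ for }1\le j\le m\Big\},$$

$$\mathcal D_\chi(\delta)=\Big\{f:\ \int\frac{(f-f_0)^2}{f_0}\le\delta\Big\}.$$

**Theorem 1.** *Let Assumption 1 hold, let $g$ be non-polynomial, and suppose $n:=k-m-\gamma-2\ge1$. If the design is benign on $\mathcal D_m(\delta)$ for some $\delta>0$, then*

$$\binom{p+2}{2}>\binom{d+n-1}{n}. \tag{4}$$

**Remark 1.** For fixed $m,\gamma$ and large $k$, this gives $p\ge(2d/k)^{\Omega(k)}$. For rational $g$, Section 3 gives a design satisfying Assumption 1 with $p\le(2d/k)^{O(k)}$, so the order of the exponent is sharp. For polynomial $g$, linear regression on monomials uses $\binom{d+\deg g}{d}$ parameters.

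Suppose next that $g(t)=\lambda_\pm(t)+O(e^{-c|t|})$ as $t\to\pm\infty$. We call $g$ *sigmoidal* if $\lambda_\pm$ are distinct constants, and *rectifying* if they are affine with distinct slopes. This covers sigmoid, tanh, ReLU, leaky ReLU, ELU, softplus, GELU and SiLU.

**Theorem 2.** *Let $g$ be sigmoidal or rectifying, let $5\le k\le d$, and let $\delta>0$. Under Assumption 1, no design is benign on $\mathcal D_\chi(\delta)$.*

*Proof of Theorems 1 and 2 (Sketch).* Suppose the design is benign. Fix a teacher $F_0$ and a second-order stationary point $\theta_0$ of $R_{f_0,F_0}$, so that $\hat y_{\theta_0}=F_0$. Let $W$ be spanned by the coefficients of $u$ in (3) with $1\le|\alpha|\le2$. Then $\dim W<\binom{p+2}2$. Let $W_0$ be spanned by $1$ and the coefficients of $\ell_0-F_0u$.

Appendix A constructs a density $f$ in the given neighbourhood and a teacher $F$ with

$$\int(F-F_0)\psi f=0\quad(\psi\in W), \tag{5}$$

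$$\int\chi\,(f-f_0)=0\quad(\chi\in W_0), \tag{6}$$

$$\mathbb E(F-F_0)^2\ge\tfrac12\operatorname{Var}F>0. \tag{7}$$

For Theorem 1, the construction assumes that (4) fails. The density is modified mainly in a thin slab, across which the teacher varies rapidly. Now

$$R_{f,F}-R_{f_0,F_0}=\int(\ell_0-F_0u)(f-f_0)-\int(F-F_0)uf,$$

which by (5) and (6) is a constant plus $O(|\theta-\theta_0|^3)$. Hence $\theta_0$ is second-order stationary for $R_{f,F}$. By (7), its predictor is wrong. ∎

For the square loss, the obstruction is a true local minimum.

**Corollary 1.** *Let $\hat y_\theta(x)$, $\theta\in\mathbb R^p$, be real-analytic in $(\theta,x)$. Suppose it and all its derivatives have polynomial growth in $x$, locally uniformly in $\theta$. Assume the setting of Theorem 2, or that of Theorem 1 with (4) violated. Then, for some $f$ in the corresponding neighbourhood and some teacher $F$, the risk $\mathbb E(\hat y_\theta-F)^2$ has a local minimum of value at least $\frac12\operatorname{Var}F>0$.*

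**Remark 2.** The teachers in these proofs have nearly parallel rows and large cancelling weights. Theorems 1 and 2 make no claim about the smaller class of orthogonal teachers. That class is covered in the next section, where the density is arbitrary.

## 3 Design of Landscape without the Density

We now ask for one design that serves all densities. We allow losses with kinks, such as those of ReLU students. In exchange, we require a minimizer that does not move with the density. This holds for the square loss of any student that can represent the teachers.

**Assumption 2.**

(a) $g$ is differentiable at some $b$ with $g(b)g'(b)\ne0$.

(b) Each teacher $F$ has a parameter $\theta_F$ that minimizes $R_{f,F}$ for every $f$.

(c) There are a teacher $F_0$ and an open set $U$, with $F_0\not\equiv0$ on $U$, such that $u$ has an expansion (3) at $\theta_{F_0}$ for $x\in U$, with $C^\infty$ coefficients.

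Call $g$ *uniquely algebraic* if there is an irreducible real polynomial $P(t,s)$ such that, for all but finitely many $t$, the only real root of $P(t,\cdot)$ is $g(t)$. Write $q=\deg_sP$ and $r=\deg_tP$.

**Example 3.** Rational functions without real poles are uniquely algebraic. So are $t^{1/3}$ and the inverse of $s\mapsto s+s^3$. Sigmoid, softplus and GELU are not, being transcendental. Nor is $\sqrt{1+t^2}$, whose equation has two real roots. If $g$ agrees with a rational function on an interval, irreducibility forces $q=1$. This excludes ReLU, leaky ReLU and ELU.

**Theorem 3.** *Let $d\ge3$ and $2\le k\le d$, and let $g$ satisfy Assumption 2(a). There is a design satisfying Assumption 2(b,c) that is benign on all smooth compactly supported densities if and only if $g$ is uniquely algebraic. Moreover:*

1. *If $g$ is not uniquely algebraic, no such design exists even for teachers with orthogonal rows.*
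2. *If $g$ is uniquely algebraic, one can take $p\le(q^k+1)\binom{d+rkq^{k-1}}{d}$. This design is benign on all densities with finite moments, and every point other than a global minimum has a direction of first-order descent.*

*Proof (Sketch).* For necessity, we zoom in at a point of $U$. The Taylor coefficients of the loss become polynomials, while two neurons reproduce $g(z_1)-z_2$. Equation (5) can then be solved unless some polynomial has the sign of $g(z_1)-z_2$.

For sufficiency, we multiply $s-F(x)$ by all its algebraic conjugates. This gives a polynomial $P_F(x,s)$ with the sign of $s-F(x)$. The parameter is a polynomial $Q$ in the convex hull of the $P_F$, and

$$\ell(Q;x,y)=\int(s-y)\big(\mathbf 1[Q(x,s)<0]-\mathbf 1[s<0]\big)\,ds,\qquad\hat y_Q=u(Q,\cdot). \tag{8}$$

Moving $Q$ towards $P_F$ can only correct signs. Appendix B gives the details. ∎

**Remark 3.** For rational $g$, we have $Q=B(x)s-A(x)$, with $B$ bounded below by a positive constant throughout the convex set $\Theta$. Then (8) is the square loss of the student $A/B$, and Assumption 1(c,d) holds.

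**Remark 4.** For ReLU with positive outer weights, the threshold of two neurons is exact. One neuron has the matching loss, and our counterexample has positive weights whenever $F_0$ does. The counterexample uses rows of large norm, which for ReLU can be absorbed into the $w_i$.

## 4 Conclusion

For losses affine in the label, an exactly known density and an accurately estimated one lead to very different design problems. A small uniform error in the scores raises the number of parameters from $O(kd)$ to exponential in $k$. A small $\chi^2$ error rules out every finite analytic design for the standard activations. Uniquely algebraic activations need no knowledge of the density at all.

It remains open whether Theorems 1 and 2 extend to students with kinks. We also do not know the optimal size of a design on $\mathcal D_m(\delta)$ for ReLU or sigmoid teachers.

## A Proofs of Section 2

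### A.1 Two lemmas

The first lemma is a form of Gordan's alternative.

**Lemma A.1.** *Let $H:\mathbb R^d\to\mathbb R$ and $\mathbf v:\mathbb R^d\to\mathbb R^N$ be continuous. Suppose no $c\ne0$ satisfies $H\langle c,\mathbf v\rangle\ge0$ everywhere. Then there are finitely many smooth densities $\xi_\mu$, compactly supported in $\{H\ne0\}$, such that the convex hull of the vectors $\int H\mathbf v\,\xi_\mu$ contains a ball around $0$. A fixed smaller ball remains in the hull under all sufficiently small perturbations of these vectors.*

*Proof.* If $0$ were not interior to the convex hull of $\{H(z)\mathbf v(z):H(z)\ne0\}$, a separating hyperplane would give such a $c$. So $0$ is interior to the hull of finitely many of these vectors, say $b_\mu$. The hull contains the ball of radius $\rho$ exactly when $\max_\mu\langle c,b_\mu\rangle\ge\rho$ for all unit $c$. This shows stability, and lets us replace the points by narrow bumps. ∎

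We use the following result of D'Angelo and Lebl (2012, Theorem 2.1, with $(x,a)$ in the role of $(z,\bar z)$):

> If a nonzero polynomial $K(a,x)$ in $2d$ variables is divisible by $\langle a,x\rangle^n$, then its coefficient matrix, indexed by monomials in $a$ and monomials in $x$, has rank at least $\binom{d+n-1}{n}$.

**Lemma A.2.** *Let $W$ be a finite-dimensional space of real-analytic functions on $\mathbb R^d$, $d\ge2$. Suppose that for every $a\ne0$ it contains a nonzero function divisible by $\langle a,x\rangle^n$. Then $\dim W\ge\binom{d+n-1}n$.*

*Proof.* Filter $W$ by order of vanishing at the origin. The lowest homogeneous Taylor terms span a space $V_0$ of polynomials with $\dim V_0=\dim W$. It inherits the hypothesis.

A polynomial $v\in V_0$ is divisible by $\langle a,x\rangle^n$ exactly when

$$(\partial_a^iv)\big(|a|^2x-\langle a,x\rangle a\big)\equiv0\qquad(0\le i<n),$$

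where $\partial_a$ is the derivative in direction $a$. This linear system in $v$ has coefficients polynomial in $a$, and has a nonzero solution for every $a\neq 0$. It therefore has one over the field $\mathbb R(a)$.

Clearing denominators gives a nonzero polynomial $K(a,x)$ with $K(a,\cdot)\in V_0$. By Gauss's lemma, $\langle a,x\rangle^n$ divides $K$. The coefficient matrix of $K$ has rank at most $\dim V_0$, so the cited result applies. ∎

### A.2 Perturbing the density in a slab

It remains to construct $(f,F)$ satisfying (5)–(7). We use only that $F_0$ is continuous with polynomial growth.

Fix orthonormal coordinates. Filter $W$ by order of vanishing on $\{x_1=0\}$, which is finite by analyticity. This gives a basis $\psi_1,\dots,\psi_N$, with $\psi_\nu$ divisible by $x_1^{n_\nu}$, such that

$$\epsilon^{-n_\nu}\psi_\nu(\epsilon t,x')\to v_\nu(t,x')=t^{n_\nu}\phi_\nu(x')$$

locally uniformly as $\epsilon\to0$. The $v_\nu$ are analytic and linearly independent. Put $\mathbf v=(v_\nu)$.

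Let $H(t,x')\not\equiv0$ be a network with at most $k$ neurons, whose rows may be dependent. Define

$$h_\epsilon(x)=H(x_1/\epsilon,x'),\qquad B^\epsilon(\rho)=\Big(\epsilon^{-1-n_\nu}\int h_\epsilon\psi_\nu\rho f_0\Big)_{\nu\le N}.$$

Choose a basis $\chi_j$ of $W_0$ modulo null functions. Choose $\zeta_j\in C_c^\infty$ with $\int\chi_i\zeta_jf_0=\mathbf 1[i=j]$. For $\xi\in C_c^\infty$, set

$$\xi^\epsilon(x)=\xi(x_1/\epsilon,x')-\sum_j\zeta_j(x)\int\xi(z_1/\epsilon,z')\chi_j(z)f_0(z)\,dz.$$

The integrals in this sum are $O(\epsilon)$, and $\int\chi\,\xi^\epsilon f_0=0$ for all $\chi\in W_0$.

In both proofs, $B^\epsilon(1)$ and $B^\epsilon(\zeta_j)$ will be bounded. The substitution $x_1=\epsilon t$ then gives

$$B^\epsilon(\xi^\epsilon)\to\int H\,\mathbf v\,\xi\,f_0(0,x')\,dt\,dx'. \tag{9}$$

We will choose finitely many $\xi_\mu$ and solve

$$\sum_\mu c_\mu B^\epsilon(\xi_\mu^\epsilon)=-B^\epsilon(1). \tag{10}$$

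Then $f=f_0\big(1+\sum_\mu c_\mu\xi_\mu^\epsilon\big)$ has integral one, satisfies (6), and has $\int h_\epsilon\psi f=0$ for all $\psi\in W$. In both cases we will have $f_0/2\le f\le Cf_0$.

**Passing to a teacher.** Fix a small $\epsilon$. Perturb the rows of $h_\epsilon$, and add neurons of tiny weight if needed, to obtain a teacher $\tilde h$. In the definition of $B^\epsilon$, replace $h_\epsilon$ by $\tilde h-F_0/M$ with $M$ large.

By dominated convergence, the vectors in (10) change arbitrarily little. The solvability of (10) below, with its bounds on $c$, is stable under such changes. The new solution gives (5) and (6) for $F=M\tilde h$. Finally, (7) holds for large $M$, because $\mathbb EF^2\to\infty$ while $\mathbb EF_0^2$ stays bounded.

### A.3 Proof of Theorem 1

Suppose (4) fails. By Lemma A.2, we can choose coordinates in which no nonzero element of $W$ is divisible by $x_1^n$. Thus all $n_\nu\le n-1$. Take

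$$H(t,x')=\sum_{i=0}^{k-1}(-1)^i\binom{k-1}{i}g(t+ix_2).$$

A continuous function whose differences of order $k-1$ all vanish is a polynomial. Hence $H\not\equiv0$.

For a Schwartz function $\varphi$, shifting $x_1$ gives

$$\int h_\epsilon\varphi=\int g(x_1/\epsilon)\sum_i(-1)^i\binom{k-1}i\varphi(x_1-i\epsilon x_2,x')\,dx=O(\epsilon^{k-1-\gamma}).$$

Indeed, the sum is at most $\epsilon^{k-1}$ times a fixed rapidly decreasing function, and $|g(x_1/\epsilon)|\le C\epsilon^{-\gamma}(1+|x_1|)^\gamma$. Apply this to $\psi_\nu f_0$ and $\psi_\nu\zeta_jf_0$. Since $k-2-\gamma-n_\nu\ge m+1$, both $B^\epsilon(1)$ and $B^\epsilon(\zeta_j)$ are $O(\epsilon^{m+1})$.

The functions $Hv_\nu f_0(0,x')$ are linearly independent, because the $v_\nu$ are analytic and $H\ne0$ on an open set. We can therefore choose $\xi_1,\dots,\xi_N$ so that the limits (9) form the standard basis. For small $\epsilon$, the matrix in (10) is close to the identity, and $c=O(\epsilon^{m+1})$.

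Each $\xi_\mu^\epsilon$ has $C^m$ norm $O(\epsilon^{-m})$ and support in a fixed compact set. So $f/f_0-1$ has $C^m$ norm $O(\epsilon)$ and support in that set. By Leibniz's rule, the scores of order at most $m$ change by $O(\epsilon)$ uniformly. Thus $f\in\mathcal D_m(\delta)$ for small $\epsilon$. ∎

### A.4 Proof of Theorem 2

For sigmoidal $g$, let

$$H_1=2g(t+x_2)+2g(t-x_2)-3g(t+x_3)-g(t-x_3).$$

For rectifying $g$, let

$$H_1=2g(t+x_2)+2g(t-x_2)-g(t+x_3)-g(t-x_3)-2g(t).$$

Put $H_L(t,x')=H_1(Lt,Lx')$, and let $L\to\infty$.

In the sigmoidal case, near $(t,x_2,x_3)=(0,0,1)$, the function $H_L$ converges almost everywhere to a nonzero multiple of

$$2\cdot\mathbf 1[t>-x_2]+2\cdot\mathbf 1[t>x_2]-3.$$

This has the sign of $t-|x_2|$. In the rectifying case, near $(0,1,2)$, the function $H_L/L$ converges to a nonzero multiple of $2x_2-x_3-|t|$. Up to an overall sign, both limits have the sign of $s-|s'|$, for independent linear forms $s,s'$ vanishing at the point.

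We claim that for some $L$, no nonzero $v\in\operatorname{span}(v_\nu)$ satisfies $vH_L\ge0$. Otherwise compactness gives a nonzero analytic $v$ with $v\cdot(s-|s'|)\ge0$ near that point. Write $v=(s-s')^j\tilde v$, where $\tilde v$ is analytic and nonzero on a dense subset of $\{s=s'\}$. Where $s'>0$, the function $v$ changes sign across this hyperplane, so $j$ is odd. Where $s'<0$ it does not, so $j$ is even. This contradiction proves the claim. Fix such an $L$ and take $H=H_L$.

For $|t|\ge2|x'|$, the terms $\lambda_\pm$ cancel and $|H|\le Ce^{-c|t|}$. Elsewhere $|H|\le C(1+|x'|)$. Hence $\int|H||t|^{n_\nu}dt$ has polynomial growth in $x'$. Taylor's formula also gives, for every $A$,

$$|\psi_\nu f_0|\le C_A|x_1|^{n_\nu}(1+|x'|)^{-A}.$$

It follows that $B^\epsilon(1)$ and $B^\epsilon(\zeta_j)$ are bounded.

Apply Lemma A.1 to $Hf_0(0,x')$ and $\mathbf v$. By (9), for small $\epsilon$ the convex hull of the vectors $B^\epsilon(\xi_\mu^\epsilon)$ contains a fixed ball around $0$. So (10) has a solution with $0\le c_\mu\le C$.

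Then $f/f_0\ge1-O(\epsilon)$. Moreover, $f/f_0-1$ is bounded, and it is $O(\epsilon)$ outside a set of measure $O(\epsilon)$. The $\chi^2$ distance is therefore $O(\epsilon)$. ∎

### A.5 Proof of Corollary 1

Choose $\theta_0$ at which the span $T$ of the functions $\partial_{\theta_i}\hat y_\theta$ has maximal dimension. Put $F_0=\hat y_{\theta_0}$ and $u=\hat y$, and take $(f,F)$ satisfying (5) and (7).

The map $\theta\mapsto\hat y_\theta\in L^2(f)$ has constant rank near $\theta_0$. Let $\omega$ be the orthogonal projection of $\hat y_\theta-F_0$ onto $T$. By the constant rank theorem, $\hat y_\theta=\hat y_{\vartheta(\omega)}$ for a smooth map $\vartheta$ with $\vartheta(0)=\theta_0$. Equation (5) now gives

$$\mathbb E(\hat y_\theta-F)^2-\mathbb E(F_0-F)^2=\|\hat y_\theta-F_0\|^2-2\langle F-F_0,\hat y_\theta-F_0\rangle\ge\|\omega\|^2-O(\|\omega\|^3).$$

This is nonnegative near $\theta_0$. ∎

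### A.6 Proof of Example 2

We follow the dimension count of Sontag (2002). Let $\varphi_\omega(x)=\cos\langle\omega,x\rangle+\sin\langle\omega,x\rangle$. A pair of teachers $F,F'$ has parameters $\tau\in\mathbb R^{p-1}$. Put

$$G(\tau,\omega)=\int(F-F')\varphi_\omega f_0.$$

A linear change of variables in each neuron shows that $G$ is smooth. It is analytic in $\omega$, and $G(\tau,\cdot)\not\equiv0$ when $F\ne F'$.

Each zero with $F\ne F'$ therefore lies in one of the countably many sets $\{\partial_\omega^\alpha G=0,\ \nabla_\omega\partial_\omega^\alpha G\ne0\}$. So the tuples $(\tau,\omega_1,\dots,\omega_p)$ with $F\ne F'$ and all $G(\tau,\omega_j)=0$ lie in countably many manifolds of dimension $pd-1$. Their projections to $\mathbb R^{pd}$ are null.

For almost every choice of frequencies, the vector $\theta_F=\big(\int F\varphi_{\omega_j}f_0\big)_j$ thus determines $F$, and we set $\hat y_{\theta_F}=F$. This vector is the only stationary point of the risk of $\frac12|\theta|^2-y\sum_j\theta_j\varphi_{\omega_j}(x)$. ∎

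## B Proofs of Section 3

### B.1 Necessity in Theorem 3

**Lemma B.1.** *If a nonzero polynomial $\Psi$ satisfies $\Psi(t,s)(s-g(t))\ge0$ on $\mathbb R^2$, then $g$ is uniquely algebraic.*

*Proof.* Removing square factors preserves the inequality, by continuity. So assume $\Psi$ is squarefree. For all but finitely many $t$, the polynomial $\Psi(t,\cdot)$ has full degree and simple roots. Every real root is then a sign change, so $g(t)$ is the only one. The degree in $s$ is therefore odd, and some irreducible factor has odd degree in $s$. For each such $t$, that factor has a real root, which must be $g(t)$. ∎

**Lemma B.2.** *Let $W\subset C^\infty(U)$ be finite-dimensional. There is $x_0\in U$ such that every $\psi\in W$ either vanishes near $x_0$ or has a nonzero Taylor series at $x_0$.*

*Proof.* Let $K_j(x)\subseteq W$ consist of the functions whose derivatives of order at most $j$ vanish at $x$. Choose $(j,x_0)$ minimizing $\dim K_j(x)$. Near $x_0$ this dimension is constant, and $K_j(x)=K_{j+1}(x)$.

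Let $x\mapsto\psi_x\in K_j(x)$ be a smooth section. Differentiating $(\partial^\alpha\psi_x)(x)=0$ for $|\alpha|\le j$ shows that the derivatives of the section also lie in $K_j(x)$. So $K_j(x)$ is locally constant, and its elements vanish near $x_0$. ∎

Suppose $g$ is not uniquely algebraic, and that a design satisfying Assumption 2 is benign. Put $\theta_0=\theta_{F_0}$, so $\hat y_{\theta_0}=F_0$ almost everywhere. Let $W$ be spanned by $1$ and the coefficients of $u$ on $U$.

It suffices to find $(f,F)$ satisfying (5) and (7), with $f$ supported in $U$. Indeed, $\theta_0$ minimizes $R_{f,F_0}$, and (5) makes $R_{f,F}-R_{f,F_0}$ a constant plus $O(|\theta-\theta_0|^3)$.

Shrink $U$ so that it avoids the origin and the zeros of $F_0$. Take $x_0$ from Lemma B.2, and choose coordinates with $x_0=|x_0|e_d$. Modulo functions vanishing near $x_0$, the space $W$ has a basis with

$$\epsilon^{-n_\nu}\psi_\nu(x_0+\epsilon z)\to v_\nu(z)$$

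locally uniformly, where the $v_\nu$ are linearly independent polynomials.

Let $H(z)=g(z_1)-z_2$. No nonzero polynomial $v$ has $vH\ge0$. Otherwise we could fix $z_3,\dots,z_d$ so that $v$ stays nonzero, and apply Lemma B.1 to $-v$. Take the densities $\xi_\mu$ of Lemma A.1.

For $\tau>0$, put $w=F_0(x_0)/g(b)$ and $\lambda=\tau/(wg'(b))$, and define

$$F(x)=\tau\,g\Big(\frac{x_1}\epsilon\Big)+w\,g\Big(\frac{b\,x_d}{|x_0|}-\frac{\lambda x_2}\epsilon\Big).$$

The two rows are orthogonal. Uniformly for $z$ in compact sets,

$$\lim_{\tau\to0}\ \lim_{\epsilon\to0}\ \tau^{-1}(F-F_0)(x_0+\epsilon z)=H(z).$$

Choose $\tau$ small and then $\epsilon$ small. If $k>2$, add orthogonal neurons with sufficiently small positive weights. By Lemma A.1, some convex combination $\xi$ of the $\xi_\mu$ satisfies

$$\int(F-F_0)(x_0+\epsilon z)\,\psi_\nu(x_0+\epsilon z)\,\xi(z)\,dz=0\quad\text{for all }\nu.$$

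So $f(x)=\epsilon^{-d}\xi((x-x_0)/\epsilon)$ satisfies (5).

On its support, $|F-F_0|\ge c\tau$, while the oscillation of $F_0$ tends to zero with $\epsilon$. Also $\mathbb E(F-F_0)=0$, since $1\in W$. Hence $\operatorname{Var}F/\mathbb E(F-F_0)^2\to1$, which gives (7). ∎

### B.2 Sufficiency in Theorem 3

**The branches of $g$.** Let $c(t)$ be the leading coefficient of $P$ in $s$. For all but finitely many $t$, the roots $g_1(t)=g(t),g_2(t),\dots,g_q(t)$ are distinct, and only the first is real. So $q$ is odd. We need three facts.

1. $P$ is irreducible over $\mathbb C$. Otherwise it would be a constant times a product of two conjugate factors, and $q$ would be even.
2. We may assume $c\ge0$. If $c$ changed sign at $t_0$, so would $P(\cdot,s)$ for every $s\ne g(t_0)$. Then $t-t_0$ would divide $P$.
3. On an interval where the roots are distinct and analytic, no difference $g_i-g_j$ with $i\ne j$ is constant. If it equalled $\beta\ne0$, then $P(t,s)$ and $P(t,s+\beta)$ would share infinitely many zeros. By fact 1 they would be proportional, making the finite set of roots invariant under translation by $\beta$.

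**The polynomial of a teacher.** Write $t_i=\langle a_i,x\rangle$ and

$$P_F(x,s)=\prod_{i=1}^kc(t_i)^{q^{k-1}}\prod_{\sigma\in\{1,\dots,q\}^k}\Big(s-\sum_{i=1}^kw_i\,g_{\sigma_i}(t_i)\Big).$$

For each $i$, the second product is symmetric in $g_1(t_i),\dots,g_q(t_i)$ and has degree $q^{k-1}$ in each of them. It is therefore a polynomial of degree at most $q^{k-1}$ in their elementary symmetric functions. The first product clears the denominators. So $P_F$ is a real polynomial, of degree $q^k$ in $s$ and at most $rkq^{k-1}$ in $x$. This gives the bound on $p$.

The $t_i$ are independent variables and all $w_i\ne0$. By fact 3, the $q^k$ roots are distinct for some $x$, hence for all $x$ outside a proper algebraic set. Complex conjugation permutes these roots and fixes only the index $\sigma=(1,\dots,1)$. So, outside a proper algebraic set, $P_F(x,\cdot)$ has positive leading coefficient and exactly one real root, the simple root $F(x)$. Thus

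$$\operatorname{sign}P_F(x,s)=\operatorname{sign}(s-F(x)). \tag{11}$$

**The risk.** Let $\Theta$ be the convex hull of the $P_F$, and use the loss (8). If $Q$ is a convex combination of $P_{F_1},\dots,P_{F_J}$, then for almost every $x$ the integrand in (8) vanishes when $|s|>\max_j|F_j(x)|$. A continuous algebraic function has polynomial growth. So the risk is finite whenever $f$ has finite moments.

Let $E_Q(x)=\{s:Q(x,s)(s-F(x))<0\}$. By (11),

$$R_{f,F}(Q)-R_{f,F}(P_F)=\mathbb E\int_{E_Q(x)}|s-F(x)|\,ds. \tag{12}$$

Hence $P_F$ is a minimizer for every $f$, which is Assumption 2(b). If (12) vanishes, then $\hat y_Q=F$ almost surely.

For $Q$ near $P_{F_0}$ and $x$ near a generic point, $u(Q,x)$ is the unique real root of $Q(x,\cdot)$, and this root is simple. It is therefore smooth in $(Q,x)$, which gives Assumption 2(c).

**Descent.** Suppose (12) is positive, and put $Q_\lambda=(1-\lambda)Q+\lambda P_F\in\Theta$. By (11), $E_{Q_\lambda}(x)\subseteq E_Q(x)$. A point of $E_Q(x)$ is removed as soon as $(1-\lambda)|Q|\le\lambda|P_F|$ there.

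Take a generic $x$ with $E_Q(x)\ne\emptyset$. This set is a finite union of bounded open intervals, so it has an endpoint $s_0\ne F(x)$. This endpoint is a root of $Q(x,\cdot)$. Near $s_0$ we have $|Q|\le C|s-s_0|$, while $|P_F|$ and $|s-F(x)|$ are bounded below. So the inner integral in (12) decreases by at least $c_x\lambda$ for small $\lambda$, with $c_x>0$.

Such $x$ have positive probability. Fatou's lemma gives

$$\liminf_{\lambda\downarrow0}\frac{R_{f,F}(Q)-R_{f,F}(Q_\lambda)}{\lambda}>0.$$

Thus $Q$ has a direction of first-order descent and is not second-order stationary. The design is benign. ∎
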